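\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An NP-Hardness Threshold in the Entry-Wise Deviation for Testing the
Goodness-of-Fit of Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum entry-wise deviation test of Hu, Zhang, Qin, Yan and Zhu rejects a
given membership vector once a population deviation grows faster than
$\sqrt{\log n}$. We ask how far this guarantee can be improved in polynomial
time when only the number of communities $k_0$ is specified and the level must
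hold over the whole null hypothesis, with no separation between communities.
Let $D$ be a version of their deviation, minimized over membership vectors.
For every rational $\kappa\in(0,1)$ and every $\epsilon>0$, we construct dense
block model alternatives with $k_0\asymp n^{\kappa}$ and $D\ge n^{-\epsilon}$.
One test separates all of them from the null with error at most $e^{-n^c}$.
Yet no polynomial-time test has power uniformly above its level against them,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For small $\kappa$, this holds even
when the number of communities is wrong by a prescribed constant factor.
Conversely, we give a polynomial-time test that is valid whenever communities
have a given minimum size and is powerful whenever $D\ge e^{5\sqrt{\log n}}$.
It does not recover the communities. The two results locate the computational
threshold in $D$ up to a factor $n^{\epsilon}$. The lower bound extends to the
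degree-corrected stochastic block model.
\end{abstract}

\section{Introduction}

Most methods for community detection take the number of communities as an
input, so it matters whether a proposed number can be checked against the
data. The usual setting for this question is the stochastic block model of
Holland et al.\ (1983). Each of $n$ nodes has a label
$\sigma(i)\in[k]=\{1,\ldots,k\}$, and the entries $A_{ij}$, $i<j$, of the
adjacency matrix are independent Bernoulli variables with means
$P_{ij}=B_{\sigma(i)\sigma(j)}$.

Bickel and Sarkar (2016) tested $k=1$ by an extreme eigenvalue, and Lei (2016)
treated $k=o(n^{1/6})$. Wang and Bickel (2017) used likelihood ratios, and Wu
et al.\ (2026) give a recent spectral method. For fixed $k$, Jin, Ke, Luo and
Wang (2023) paired a stepwise goodness-of-fit procedure with an
information-theoretic lower bound. Hu et al.\ (2021) proposed the largest
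standardized node-to-community edge count as a statistic for networks with
nearly linearly many communities. They showed that it rejects a fixed
membership vector when its population counterpart $\ell$ grows faster than
$\sqrt{\log n}$. To test the number of communities, they substitute estimated
labels, which are assumed to be exactly right with high probability. Their
conditions allow two rows of $B$ to be arbitrarily close, however, so no
estimator has this property uniformly. Two questions remain. Can a
polynomial-time test achieve such a power guarantee without recovering the
labels? And can it achieve a substantially better one?

The computational lower bounds that we know for testing block models are of two
kinds. Some assume the planted clique conjecture (Hajek et al., 2015; Brennan
et al., 2018). Others apply to low-degree polynomials, including those for
counting communities (Rush et al., 2023; Kothari et al., 2023) and for
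detecting a small community (Jin, Ke, Turner and Zhang, 2023). We know of none
that follows from a worst-case complexity assumption.

In this article, we prove such a bound and show that it is tight up to a factor
$n^{\epsilon}$. We measure an alternative by a version $D$ of $\ell$, minimized
over membership vectors, and require the level to hold over all null models
that satisfy the conditions of Hu et al.\ (2021) with suitable fixed constants.
When $k_0\asymp n^{\kappa}$, for any rational $0<\kappa<1$, it is NP-hard to
have power against alternatives with $D\ge n^{-\epsilon}$, even if we keep only
alternatives that an unrestricted test detects with overwhelming probability.
On the other side, alternatives with $D\ge e^{5\sqrt{\log n}}$ can be detected
in polynomial time. This includes $k_0$ far above $\sqrt n$, where efficient
recovery is believed to be impossible even in the dense planted partition model
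(Chen and Xu, 2016; Kothari et al., 2023). Our hard alternatives differ from
the planted ones in the works above, and we do not prove those to be NP-hard.

Several ideas come from elsewhere. NP-hardness has been established for other
problems with random data, including proper learning (Pitt and Valiant, 1988),
identity testing of spin systems (Bez\'akov\'a et al., 2020) and
sample-efficient learning (Blanc et al., 2025). Our reduction is closest in
logic to the second of these. Moment matching is a standard route to
indistinguishability (Lepski et al., 1999; Wu and Yang, 2020), and repeating a
covering problem until lower-order costs vanish goes back to Kou et al.\
(1978). Here we build a family of block models with matching moments whose
smallest number of communities encodes an NP-hard optimum. Our test is a noisy
form of color refinement; see Paige and Tarjan (1987) for the exact algorithm
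and Scholkemper and Schaub (2023) for approximate equitable partitions. To
reuse the data, it relies on the link between privacy and generalization (Dwork
et al., 2015) and on the binary counting mechanism (Dwork et al., 2010; Chan et
al., 2011).

Section 2 states the lower bound and describes the test. Section 3 treats the
degree-corrected model, and Section 4 discusses what remains open. The proofs
are in the supplementary materials.

\section{The limit of efficient testing for the stochastic block model}

Throughout, $P\in[0,1]^{n\times n}$ is symmetric, the $A_{ij}=A_{ji}$ with
$i<j$ are independent Bernoulli$(P_{ij})$, and $A_{ii}=0$. In a block model we
put $P_{ij}=B_{\sigma(i)\sigma(j)}$ on the diagonal as well. We consider
\[
H_0: k=k_0\quad\text{vs}\quad H_1:k>k_0 .
\]

Write $\bar P_i(V)=|V|^{-1}\sum_{j\in V}P_{ij}$, and likewise for other
matrices. For a membership vector $\sigma_0$ with classes $V_1,V_2,\ldots$, let
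\[
\delta(\sigma_0)=\max_v\ \max_{i,i':\,\sigma_0(i)=\sigma_0(i')}
|\bar P_i(V_v)-\bar P_{i'}(V_v)|.
\]
Let $\Sigma(k_0,s)$ be the set of membership vectors with at most $k_0$
classes, each of size at least $s$. The \emph{entry-wise deviation} of $P$ is
\begin{equation}
D=D(P;k_0,s)=\sqrt s\min_{\sigma_0\in\Sigma(k_0,s)}\delta(\sigma_0).
\end{equation}
The quantity used by Hu et al.\ (2021) is
$\ell(k_0,\sigma_0)=\max_{i,v}|V_v|^{1/2}
|\bar P_i(V_v)-B^{\sigma_0}_{\sigma_0(i)v}|$,
where $B^{\sigma_0}$ holds the block averages of the off-diagonal entries of
$P$. For $\sigma_0\in\Sigma(k_0,s)$ with $s\ge2$, the triangle inequality gives
\[
\tfrac12\sqrt s\,\delta(\sigma_0)\le\ell(k_0,\sigma_0)
\le\max_v|V_v|^{1/2}\,\delta(\sigma_0)+1 .
\]
Thus $\sqrt s\,\delta$ and $\ell$ are on the same scale when all classes have
size of order $s$. If $D/\sqrt{\log n}\to\infty$, their power condition holds
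for every $\sigma_0\in\Sigma(k_0,s)$.

\subsection{The lower bound}

We use the two conditions of Hu et al.\ (2021), with all constants except $C_1$
made explicit.
\begin{enumerate}[({A}1)]
\item The rows of $B$ are distinct and its entries lie in $[1/5,4/5]$.
\item Every community has between $C_1n/k$ and $n^2/(k^2\log^2n)$ nodes.
\end{enumerate}
Let $\mathcal N(n,k_0)$ be the set of block models with exactly $k_0$
communities that satisfy (A1) and (A2). A polynomial-time test is a randomized
algorithm that receives $(A,k_0)$ and runs in time polynomial in $n$. Recall
that $\mathrm{NP}\subseteq\mathrm{BPP}$ would give randomized polynomial-time
algorithms for all problems in NP.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$ and a rational $\kappa\in(0,1)$. There are constants
$C_1,c>0$, an infinite set $\mathcal T$ of pairs $(n,k_0)$ with
$k_0\asymp n^{\kappa}$, and nonempty families $\mathcal H(n,k_0)$ of block
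models, closed under permutation of the nodes, with the following properties.
\begin{enumerate}[(a)]
\item Each model in $\mathcal H(n,k_0)$ satisfies (A1) and (A2), has
$k_0<k\le k_0/c$ communities, and has $D(P;k_0,C_1n/k_0)\ge n^{-\epsilon}$.
\item There is a test that rejects with probability at least $1-e^{-n^c}$ under
each model in $\mathcal H(n,k_0)$, and with probability at most $e^{-n^c}$
under each block model with at most $k_0$ communities.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time test
satisfies, as $n\to\infty$ along $\mathcal T$,
\begin{equation}\label{eq:nopower}
\liminf\ \inf_{\mathcal H(n,k_0)}\Pr(\text{reject})
\ \le\ \limsup\ \sup_{\mathcal N(n,k_0)}\Pr(\text{reject}).
\end{equation}
\end{enumerate}
Moreover, for each $\lambda\ge1$ there is $\kappa_0(\epsilon,\lambda)>0$ such
that, if $\kappa\le\kappa_0$, one can require $k>\lambda k_0$ in (a) and allow
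up to $\lambda k_0$ communities in (b). The constants then depend also on
$\lambda$.
\end{theorem}

Part (b) shows that the obstacle is computational. By the last assertion, the
data may rule out every block model with up to $\lambda k_0$ communities while
an efficient test is still unable to rule out $k_0$.

The proof encodes a graph $G$ in the way ordinary nodes connect to a set of
reference communities. Each dominating set of $G$ gives a block model, and a
smaller set gives fewer communities. All these models share their moments up to
a fixed order. We choose the signal so that these moments can be estimated and
higher ones cannot. A network can therefore be sampled from the trivial
dominating set, and its law is close to that of a model with few communities
exactly when $G$ has a small dominating set.

A stronger assumption covers both ends of the range of $k_0$. The randomized
exponential time hypothesis states that, for some $c'>0$, 3-SAT on $N$
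variables has no bounded-error algorithm with running time $O(2^{c'N})$.

\begin{corollary}\label{cor:eth}
Assume the randomized exponential time hypothesis and fix $\epsilon>0$. For
some constant $C$, conclusions (a), (b) and \eqref{eq:nopower} hold, with $1/n$
in place of $e^{-n^c}$, along a set of pairs with $k_0\ge n/(\log n)^C$. They
also hold along a set of pairs with $k_0\le(\log n)^C$.
\end{corollary}

\subsection{A polynomial-time test}\label{sec:test}

We next show that the exponent of $D$ in Theorem \ref{thm:lower} cannot be made
positive. The test receives $A$, $k_0$ and a minimum community size $s\le n$.
If $s<e^{10\sqrt{\log n}}$, it accepts. Otherwise, set
\[
\Lambda=\lceil e^{\sqrt{\log n}}\rceil,\quad L=\lfloor\sqrt{\log n}\rfloor,\quad
K=(L+1)^2\Lambda,\quad \tau=\frac{\Lambda^2}{\sqrt s},\quad
w_0=\frac{s}{2K\log^2n},\quad r_l=3\cdot7^l .
\]
Make each node a \emph{center}, independently, with probability $(\log^2n)/s$.

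The test maintains a graph $\Gamma$ on $[n]$ that joins the pairs of nodes it
has not yet told apart. Let $\mathcal B(v,r)$ be the closed ball of radius $r$
about $v$ in $\Gamma$, and let $\vol(v,r)$ be the number of centers in it. A
\emph{cell} is a triple $c=(v,l,b)$ with $v$ a center and
$l,b\in\{0,\ldots,L\}$. It is \emph{active} if
\[
\vol(v,r_l-1)\ge\Lambda^b\quad\text{and}\quad\vol(v,2r_l)<\Lambda^{b+1}.
\]
Define soft memberships of nodes in cells by
\begin{equation}\label{eq:W}
U_{jc}=\Lambda^{-b}\,\mathbf 1\{c\text{ is active},\ j\in\mathcal B(v,r_l)\},
\qquad W_{jc}=U_{jc}\Big/\sum_{c'}U_{jc'} .
\end{equation}
For an integer $q\ge1$, let $q^-$ be $q$ minus the largest power of two that
divides $q$. Start from the complete graph $\Gamma_1$ and $W_0=Y_0=0$. Round
$q=1,2,\ldots$ consists of the following steps.
\begin{enumerate}[(1)]
\item Reject if $\vol(j,1)=0$ in $\Gamma_q$ for some $j$. Otherwise compute
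$W_q$ from $\Gamma_q$ by \eqref{eq:W}, and let $w_{qc}$ be its column sums.
Reject if $w_{qc}<w_0$ for some active cell.
\item Put $Y_q=Y_{q^-}+A(W_q-W_{q^-})+\Xi_q$. The entries of $\Xi_q$ are new
independent variables with density proportional to $e^{-|x|/\sqrt s}$.
\item Delete each edge $\{i,i'\}$ such that
$|(Y_q)_{ic}-(Y_q)_{i'c}|>2\tau w_{qc}$ for some active $c$. If an edge was
deleted, call the new graph $\Gamma_{q+1}$ and begin the next round.
\item Otherwise, greedily choose a maximal set $Z$ of nodes at mutual distances
at least $2r_L+3$. Accept if $|Z|\le k_0$ and $|\mathcal B(z,1)|\ge s$ for all
$z\in Z$. Reject if not.
\end{enumerate}
Lemma \ref{lem:soft} shows that $W_q$ is well defined. There are at most $n^2$
rounds, so the running time is polynomial. The variables compared in step (3)
have bounded conditional densities, so polynomially many digits of precision
suffice.

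\subsection{The level and the power}

\begin{theorem}\label{thm:upper}
For all sufficiently large $n$, and all $k_0\ge1$ and $1\le s\le n$, the test of
Section \ref{sec:test} has the following properties.
\begin{enumerate}[(a)]
\item It rejects with probability at most $1/n$ under every block model with at
most $k_0$ communities, each of size at least $s$.
\item It rejects with probability at least $1-1/n$ under every $P$ with
$D(P;k_0,s)\ge e^{5\sqrt{\log n}}$.
\end{enumerate}
\end{theorem}

No condition is placed on $B$, and the alternative need not be a block model.
Since $D\le\sqrt s$, part (b) has content only when $s\ge e^{10\sqrt{\log n}}$.
This covers $s=C_1n/k_0$ with $k_0\asymp n^{\kappa}$ for every $\kappa<1$. For
tests valid on $\mathcal N(n,k_0)$, uniform power at $D\ge n^{\epsilon}$ is
thus attainable in polynomial time, whereas uniform power at
$D\ge n^{-\epsilon}$ is NP-hard even among detectable alternatives.

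\section{Extension to the degree-corrected stochastic block model}

In the model of Karrer and Newman (2011),
$P_{ij}=\omega_i\omega_jB_{\sigma(i)\sigma(j)}$ for $i\ne j$, with unknown
degree parameters $\omega_i\ge0$. A test that is valid for this larger null is
valid on $\mathcal N(n,k_0)$, so \eqref{eq:nopower} applies to it. What needs
proof is that the $n$ additional parameters cannot explain our alternatives.

\begin{theorem}\label{thm:dc}
In Theorem \ref{thm:lower}(b) and Corollary \ref{cor:eth}, the bound on the
type I error holds for every degree-corrected block model with the stated
number of communities and arbitrary degree parameters.
\end{theorem}

\section{Discussion}

We have located, up to a factor $n^{\epsilon}$, the entry-wise deviation at
which testing the number of communities becomes NP-hard, for
$k_0\asymp n^\kappa$. This threshold concerns guarantees that are uniform in
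$D$. Particular alternatives with small $D$, such as a strong balanced planted
partition, may still be easy for other statistics.

The lower bound uses the requirement that the level hold on all of
$\mathcal N(n,k_0)$. Some communities in our null models are too close to be
recovered, so the bound does not apply to tests that are only required to be
valid under exact recovery. The constant $C_1$ in our construction also depends
on $\epsilon$ and $\lambda$.

Theorem \ref{thm:upper} is asymptotic, and we do not propose its constants for
practical use. We do not know whether $e^{5\sqrt{\log n}}$ can be replaced by
$C\sqrt{\log n}$. Such an improvement would give a positive counterpart to
Corollary \ref{cor:eth} for nearly linear $k_0$. We have not extended Theorem
\ref{thm:upper} to degree-corrected nulls.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
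\item Bez\'akov\'a, I., Blanca, A., Chen, Z., \v{S}tefankovi\v{c}, D. and Vigoda, E. (2020). Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. \emph{J. Mach. Learn. Res.} 21.
\item Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. \emph{J. R. Stat. Soc. B} 78.
\item Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
\item Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\item Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.} 14.
\item Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.} 17.
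\item Chleb\'{\i}k, M. and Chleb\'{\i}kov\'a, J. (2008). Approximation hardness of dominating set problems in bounded degree graphs. \emph{Inform. and Comput.} 206.
\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \emph{STOC}.
\item Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010). Differential privacy under continual observation. \emph{STOC}.
\item Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. \emph{COLT}.
\item Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\item Hu, J., Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. \emph{J. Amer. Statist. Assoc.} 116. arXiv:1703.06558.
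\item Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2009.09177.
\item Jin, J., Ke, Z. T., Turner, P. and Zhang, A. R. (2023). Phase transition for detecting a small community in a large network. arXiv:2303.05024.
\item Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.
\item Kothari, P., Vempala, S., Wein, A. S. and Xu, J. (2023). Is planted coloring easier than planted clique? \emph{COLT}.
\item Kou, L. T., Stockmeyer, L. J. and Wong, C. K. (1978). Covering edges by cliques with regard to keyword conflicts and intersection graphs. \emph{Comm. ACM} 21.
\item Lei, J. (2016). A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
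\item Paige, R. and Tarjan, R. E. (1987). Three partition refinement algorithms. \emph{SIAM J. Comput.} 16.
\item Pitt, L. and Valiant, L. G. (1988). Computational limitations on learning from examples. \emph{J. ACM} 35.
\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22.
\item Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to count communities than find them? \emph{ITCS}.
\item Scholkemper, M. and Schaub, M. T. (2023). An optimization-based approach to node role discovery in networks: approximating equitable partitions. arXiv:2305.19087.
\item Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} 45.
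\item Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\end{list}}

\newpage
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\subsection{Proof of Theorem \ref{thm:lower}, Theorem \ref{thm:dc} and
Corollary \ref{cor:eth}}

Besides standard concentration inequalities, we use three known results. The
first is the gap form of the hardness of bounded-degree dominating set, which
builds on Trevisan (2001). Let $\dom(G)$ be the least number of closed
neighborhoods that cover the vertices of $G$.

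\begin{lemma}[Chleb\'{\i}k and Chleb\'{\i}kov\'a, 2008]\label{lem:dom}
For each $\lambda\ge1$ there is an integer $\Delta$ for which the following
problem is NP-hard. Given an integer $h$ and a graph $G$ whose closed
neighborhoods have at most $\Delta$ vertices, distinguish $\dom(G)\le h$ (a yes
instance) from $\dom(G)>3\lambda h$ (a no instance).
\end{lemma}

\begin{lemma}[Rio, 2009]\label{lem:mz}
Independent centered variables $X_i$ satisfy
$\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ for $q\ge2$.
\end{lemma}

\begin{lemma}[Vershynin, 2018, Theorem 4.4.5]\label{lem:norm}
Let $n_1\ge n_2$. An $n_1\times n_2$ matrix with independent centered entries in
$[-1,1]$ has spectral norm at most $C\sqrt{n_1}$ with probability at least
$1-2e^{-n_1}$, where $C$ is an absolute constant.
\end{lemma}

Fix $\lambda\ge1$, take $\Delta>6\lambda$ as in Lemma \ref{lem:dom}, and fix an
odd $t\ge2\Delta+1$ with $1/(2t+3)<\epsilon$. Let $G$ have vertex set $[N]$. We
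may assume that $N$ is large and that
\begin{equation}\label{eq:h}
N/\Delta\le h<N/(3\lambda),
\end{equation}
since $N/\Delta\le\dom(G)\le N$ decides the other cases. Until the final choice
of parameters, constants depend only on $\lambda$, $\Delta$ and $t$.

\medskip\noindent\textbf{Measures with matching moments.}
A \emph{face} is a subset, possibly empty, of a closed neighborhood of $G$.
There are at most $2^{\Delta}N$ faces. Let $\pi$ denote a partition of $[N]$
into nonempty faces, and $\pi_0$ the partition into singletons. The least
possible value of $|\pi|$ is $\dom(G)$.

Put $\nu_\pi(F)=\mathbf 1\{F\in\pi\}$ for nonempty $F$, and
$\nu_\pi(\emptyset)=N-|\pi|$. Then, for every $\pi$ and every vertex $e$,
\begin{equation}\label{eq:nu}
\sum_F\nu_\pi(F)=N,\qquad\sum_{F\ni e}\nu_\pi(F)=1 .
\end{equation}
Put $\zeta(F)=1$ for nonempty faces, and choose $\zeta(\emptyset)\ge2N$ so that
$\sum_F\zeta(F)=(2^{\Delta}+2)N$.

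A \emph{tag} is a vector $y\in\{0,\ldots,N\}^t$. Let $z(y)$ be its number of
zeros, and call $y$ \emph{complete} if $z(y)=0$. The \emph{fine coordinates}
are the elements of $([t]\times[N])\cup[N]\cup\{*\}$. Let $x(y,F)$ be the
indicator vector of $\{(l,y_l):y_l\ne0\}\cup F$, and let $\mathcal X$ be the set
of these vectors over all tags and faces. Define nonnegative integer weights
and their moments by
\begin{align*}
\mu_\pi(x(y,F))&=N^{z(y)}\bigl[(-1)^{z(y)}\nu_\pi(F)
+\mathbf 1\{z(y)>0\}\zeta(F)\bigr],\\
\mu_\pi[I]&=\sum_{x\in\mathcal X}\mu_\pi(x)\prod_{v\in I}x_v .
\end{align*}

\begin{lemma}\label{lem:mu}
\begin{enumerate}[(i)]
\item The total mass of $\mu_\pi$ is $M=(2^t-1)(2^{\Delta}+2)N^{t+1}$, and
$\mu_\pi(0)\ge N^{t+1}$.
\item $N^t|\pi|\le|\supp\mu_\pi|\le N^t|\pi|+O(N^t)$.
\item If $|I|\le t+1$, then $\mu_\pi[I]$ does not depend on $\pi$. It equals $1$
when $I$ consists of the $t$ coordinates of a complete tag and one vertex.
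\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\sum_y(-N)^{z(y)}=0$, $\sum_yN^{z(y)}=(2N)^t$ and
$\zeta(\emptyset)-\nu_\pi(\emptyset)\ge N$. For (ii), each complete tag carries
$|\pi|$ or $|\pi|+1$ atoms, and each of the $O(N^{t-1})$ other tags carries
$O(N)$.

For (iii), the moment is zero if $*\in I$. Otherwise the term that involves
$\nu_\pi$ factors as
\[
\prod_{l=1}^t\Bigl(\sum_{j=0}^N(-N)^{\mathbf 1\{j=0\}}
\prod_{j':\,(l,j')\in I}\mathbf 1\{j=j'\}\Bigr)
\sum_{F\supseteq I\cap[N]}\nu_\pi(F).
\]
The $l$th factor is $1$ if $I$ has exactly one element in $\{l\}\times[N]$, and
$0$ otherwise. If all $t$ factors are nonzero, $I$ contains at most one vertex,
and \eqref{eq:nu} applies. For such $I$, the term that involves $\zeta$ is zero.
\end{proof}

We write $\mu[I]$ for the common value in (iii). For a multi-index $\beta$ on
the fine coordinates, put $\theta^\beta=\prod_v\theta_v^{\beta_v}$. The next
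lemma shows that arbitrary real points cannot reproduce these moments more
economically than a dominating set does. Set $\eta=N^{-(t+\Delta+3)}$.

\begin{lemma}\label{lem:sound}
Let $m\ge1$ be an integer, and let $\theta_1,\ldots,\theta_{Mm}$ be real vectors
such that
\begin{equation}\label{eq:mom}
\Bigl|\frac1m\sum_i\theta_i^\beta-\mu[\supp\beta]\Bigr|\le2\eta
\qquad\text{for }1\le|\beta|\le t+1 .
\end{equation}
Then at least $N^t\dom(G)$ points of $\mathcal X$ lie within sup-norm distance
$1/10$ of some $\theta_i$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ consist of $\{*\}$, the pairs within each $\{l\}\times[N]$, and
the subsets of $[N]$ of size at most $\Delta+1$ that are not faces. A binary
vector lies in $\mathcal X$ exactly when its support contains no member of
$\mathcal I$. Consider
\[
\Psi(\theta)=\sum_v\theta_v^2(1-\theta_v)^2(1+\theta_v^{t-3})
+\sum_{I\in\mathcal I}\prod_{v\in I}\theta_v^2 .
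\]
Since $t$ is odd, each summand is nonnegative. The polynomial has degree $t+1$,
has no constant term, and vanishes on $\mathcal X$. The absolute values of its
coefficients sum to $O(N^{\Delta+1})$. Hence \eqref{eq:mom} gives
$\bar\Psi:=m^{-1}\sum_i\Psi(\theta_i)=O(N^{-t-2})$.

Let $I$ consist of the coordinates of a complete tag $y$ and a vertex $e$.
Suppose that no $\theta_i$ is within $1/10$ of a point $x(y,F)$ with $e\in F$.
We claim that every $\theta=\theta_i$ satisfies
\[
\Bigl|\prod_{v\in I}\theta_v\Bigr|\le C\bigl(\Psi(\theta)+\Psi(\theta)^{1/2}\bigr).
\]
If $\theta$ is within $1/10$ of some $x\in\mathcal X$, then $x_v=0$ for some
$v\in I$. That factor is at most $\Psi(\theta)^{1/2}/0.9$ in absolute value, and
the others are at most $1.1$. In the remaining case, either a coordinate of
$\theta$ is more than $1/10$ from $\{0,1\}$, or all coordinates in some member
of $\mathcal I$ are at least $0.9$. Then $\Psi(\theta)$ is bounded below by a
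positive constant, and
$\|\theta\|_\infty^{t+1}\le C(1+\Psi(\theta))\le C'\Psi(\theta)$. This proves the
claim.

Summing over $i$ and using $\mu[I]=1$ and the Cauchy--Schwarz inequality, we get
\[
1-2\eta\le C\bigl(\bar\Psi+(M\bar\Psi)^{1/2}\bigr)=O(N^{-1/2}),
\]
a contradiction. So, for each of the $N^t$ complete tags $y$, the faces $F$ for
which $x(y,F)$ is within $1/10$ of some $\theta_i$ cover $[N]$. There are at
least $\dom(G)$ such faces.
\end{proof}

\medskip\noindent\textbf{The networks.}
Let $E_0$ be a sufficiently large integer constant, and let $m,R$ be integers
with
\begin{equation}\label{eq:par}
m\ge N^{E_0},\qquad R\ge N^th,\qquad mR\le2^N .
\end{equation}
Add $N$ \emph{coarse coordinates} to the fine ones, and number all coordinates
$1,\ldots,d$, where $d=(t+2)N+1$. Put
\begin{gather*}
a=m^{-1/(2t+3)},\qquad\gamma=a/\sqrt m,\qquad p_v=\frac12+\frac v{4d},\\
n=m(d+M+R),\qquad k_0=R+2N^th,\qquad k_1=R+3\lambda N^th .
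\end{gather*}
By taking $E_0$ large we can make $a$ smaller than any fixed power of $1/N$. We
have $\log n\le N$ and $m\le n/k_0=O(m)$. Choose $C_1$ so that $s=C_1n/k_0$ is at
most $m/2$.

The network has three kinds of nodes.
\begin{itemize}
\item There are $d$ \emph{reference} communities $V_1,\ldots,V_d$, each of size
$m$.
\item There are $Mm$ \emph{core} nodes. Each independently draws a type $x(i)$
from $\mu_\pi/M$. Its coarse coordinates are zero.
\item There are $R$ \emph{padding} communities of size $m$. The type of the
$g$th is zero on the fine coordinates and lists the binary digits of $g$ on the
coarse ones.
\end{itemize}
For a core or padding node $i$ and $j\in V_v$, let
\[
P_{ij}=P_{ji}=\begin{cases}p_v+\gamma\,x_v(i),&v\text{ fine},\\
p_v+m^{-1/4}x_v(i),&v\text{ coarse}.\end{cases}
\]
All other entries equal $1/4$. Given the types, this is a block model that
satisfies (A1), and
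\begin{equation}\label{eq:deg}
\bar P_i([n])=p_v+o(1/d)\ \text{ for }i\in V_v,\qquad
\bar P_i([n])=\tfrac14+o(1/d)\ \text{ for all other }i .
\end{equation}
Let $\mathbb P_\pi$ be the law of $A$, averaged over the types.

Call the types \emph{regular} if each $x\in\supp\mu_\pi$ is drawn between
$m\mu_\pi(x)-m^{2/3}$ and $m\mu_\pi(x)+m^{2/3}$ times. By Chebyshev's
inequality, this fails with probability at most $Mm^{-1/3}=o(1)$. With regular
types there are $d+R+|\supp\mu_\pi|\le n/m$ communities. Their sizes lie between
$m/2$ and $Mm$, and $Mm\le m^2/\log^2n$.

\begin{lemma}\label{lem:tv}
The total variation distance between $\mathbb P_\pi$ and $\mathbb P_{\pi_0}$ is
$o(1)$, uniformly in $G$ and $\pi$.
\end{lemma}

\begin{proof}
The laws differ only on the edges between core nodes and fine reference
communities. These edges form $Mm$ independent, identically distributed rows.
Relative to a row of type $0$, a row of type $x$ has likelihood ratio
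$\prod_{v:x_v=1}(1+\xi_v)$. Under type $0$, the $\xi_v$ are independent and
centered, with
\[
\E\xi_v^2=\Bigl(1+\frac{\gamma^2}{p_v(1-p_v)}\Bigr)^m-1\le6a^2 .
\]
A row with random type therefore has likelihood ratio
$f_\pi=M^{-1}\sum_I\mu_\pi[I]\prod_{v\in I}\xi_v$. The products in this sum are
orthogonal, and their coefficients lie in $[0,1]$. By Lemma \ref{lem:mu}, the
terms with $|I|\le t+1$ cancel in $f_\pi-f_{\pi_0}$, and
$f_{\pi_0}\ge N^{t+1}/M$. Thus the chi-square divergence for one row is
\[
\E\frac{(f_\pi-f_{\pi_0})^2}{f_{\pi_0}}\le C\sum_{j\ge t+2}(6da^2)^j
=O(N^{t+2}a^{2t+4}).
\]
The Kullback--Leibler divergence for all rows is at most $Mm$ times this. Since
$ma^{2t+3}=1$, it is $O(N^{2t+3}a)=o(1)$. Pinsker's inequality completes the
proof.
\end{proof}

\medskip\noindent\textbf{Estimating the moments.}
Given disjoint node sets $S,V_1,\ldots,V_d$ with $|S|=Mm$ and $|V_v|=m$, define
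\[
T_{i\beta}=\prod_{v\in\supp\beta}\Bigl(m^{-\beta_v/2}
\sum_{\substack{j_1,\ldots,j_{\beta_v}\in V_v\\ \text{distinct}}}\
\prod_{l=1}^{\beta_v}(A_{ij_l}-p_v)\Bigr),\qquad
\widehat\mu_\beta=\frac1{ma^{|\beta|}}\sum_{i\in S}T_{i\beta}.
\]

\begin{lemma}\label{lem:est}
Let these sets be deterministic, let $A$ have any edge probability matrix $Q$,
and put $\theta_{iv}=(\bar Q_i(V_v)-p_v)/\gamma$. Suppose that, for each fine
$v$,
\[
\max_{i\in S}|a\theta_{iv}|\le2N^2,\qquad
\frac1m\sum_{i\in S}\sum_{j\in V_v}(Q_{ij}-p_v)^2\le N^{2t+5}.
\]
Then, with probability at least $1-N^{O(1)}e^{-N^2}$,
\[
\Bigl|\widehat\mu_\beta-\frac1m\sum_{i\in S}\theta_i^\beta\Bigr|\le\eta/2
\qquad\text{for all }1\le|\beta|\le t+1 .
\]
\end{lemma}

\begin{proof}
For $e\in[-1,1]^m$, put $u=m^{-1/2}\sum_je_j$ and $\bar e=m^{-1}\sum_je_j^2$. For
$l\le t+1$,
\begin{equation}\label{eq:distinct}
\Bigl|m^{-l/2}\sum_{\text{distinct}}e_{j_1}\cdots e_{j_l}-u^l\Bigr|
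\le C\bar e\,(1+|u|)^l .
\end{equation}
Indeed, inclusion--exclusion writes the normalized sum as a polynomial in the
power sums $m^{-b/2}\sum_je_j^b$. Every term other than $u^l$ has a factor with
$b\ge2$, and such a factor is at most $\bar e\le1$ in absolute value.

By independence, $\E T_{i\beta}$ is obtained by replacing $A$ with $Q$. So
\eqref{eq:distinct} and the two hypotheses give
\[
\sum_{i\in S}|\E T_{i\beta}-a^{|\beta|}\theta_i^\beta|\le N^{O(1)} .
\]
Now apply \eqref{eq:distinct} with $e_j=A_{ij}-p_v$. By Hoeffding's inequality,
the corresponding $u$ has $\|u\|_q\le2N^2+C\sqrt q$. H\"older's inequality then
gives $\|T_{i\beta}\|_{N^2}\le N^{O(1)}$. The $T_{i\beta}$, $i\in S$, are
independent. By Lemma \ref{lem:mz} with $q=N^2$ and Markov's inequality, their
centered sum is at most $N^{O(1)}\sqrt m$ in absolute value, except with
probability $e^{-N^2}$.

Dividing by $ma^{|\beta|}\ge ma^{t+1}$ bounds the total error by
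$N^{O(1)}\sqrt a$. The exponent does not depend on $E_0$, so this is at most
$\eta/2$. There are $N^{O(1)}$ multi-indices.
\end{proof}

\medskip\noindent\textbf{The unrestricted test.}
For $g\in\{0,\ldots,R\}$, let $g_v$ be the corresponding binary digit when $v$ is
coarse, and $0$ when $v$ is fine. For a no instance $(G,h)$, let $\phi_{G,h}$
reject when all of the following hold.
\begin{enumerate}[(T1)]
\item Each $\bar A_i([n])$ is within $1/(16d)$ of one of $1/4,p_1,\ldots,p_d$.
For each $v$, the set $V_v$ of nodes near $p_v$ has size $m$.
\item Each remaining node $i$ has a value $g(i)\in\{0,\ldots,R\}$ with
\[
\max_v|\bar A_i(V_v)-p_v-m^{-1/4}g_v(i)|\le N^2/\sqrt m .
\]
Every value occurs, and $S=\{i:g(i)=0\}$ has size $Mm$.
\item For each fine $v$, the matrix $(A_{ij}-p_v)_{i\in S,\,j\in V_v}$ has
spectral norm at most $N\sqrt{Mm}$.
\item $|\widehat\mu_\beta-\mu[\supp\beta]|\le\eta$ for $1\le|\beta|\le t+1$.
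\end{enumerate}
This test does not depend on the order of the nodes.

\begin{lemma}\label{lem:test}
The test $\phi_{G,h}$ rejects with probability at least $1-e^{-N^2/2}$ under each
model built from $G$ and $\pi_0$ with regular types. It rejects with probability
at most $e^{-N^2/2}$ under each degree-corrected block model with at most $k_1$
communities.
\end{lemma}

\begin{proof}
Consider the first assertion. By \eqref{eq:deg} and Hoeffding's inequality,
(T1) and (T2) hold and return the true sets, except with probability
$e^{-N^3}$. The matrix in (T3) has a mean of norm at most $a\sqrt{Mm}$, so Lemma
\ref{lem:norm} gives (T3). Lemma \ref{lem:est} applies with $\theta_i=x(i)$.
Regularity gives
$|m^{-1}\sum_{i\in S}x(i)^\beta-\mu[\supp\beta]|\le Mm^{-1/3}\le\eta/2$, and (T4)
follows.

For the second assertion, let $Q_{ij}=\omega_i\omega_jB_{\sigma(i)\sigma(j)}$ for
$i\ne j$, with at most $k_1$ communities. We first replace the data-dependent
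sets by deterministic ones. Let $V_v^Q$ be the set of nodes with
$|\E\bar A_i([n])-p_v|\le1/(10d)$. These sets are disjoint. If every
$\bar A_i([n])$ is within $1/(32d)$ of its mean, (T1) forces $V_v=V_v^Q$. So we
may assume $|V_v^Q|=m$ for all $v$.

If also $|\bar A_i(V_v^Q)-\bar Q_i(V_v^Q)|\le N^2/\sqrt m$ for all remaining
nodes $i$ and all $v$, then (T2) forces
\begin{equation}\label{eq:g}
\max_v|\bar Q_i(V_v)-p_v-m^{-1/4}g_v(i)|\le2N^2/\sqrt m .
\end{equation}
This determines $g$, and hence $S$, from $Q$ alone. On the event of Lemma
\ref{lem:norm} for these deterministic sets, (T3) forces
\begin{equation}\label{eq:op}
\|(Q_{ij}-p_v)_{i\in S,\,j\in V_v}\|\le2N\sqrt{Mm}\qquad\text{for each fine }v.
\end{equation}
The exceptional events have total probability at most $e^{-N^3}$. It therefore
suffices to treat $Q$ for which the deterministic sets have the required sizes,
every value of $g$ occurs, and \eqref{eq:g} and \eqref{eq:op} hold.

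Two nodes $i,i'$ outside $\bigcup_vV_v$ that belong to the same community satisfy
\[
\bar Q_i(V_v)\bar Q_{i'}(V_*)-\bar Q_{i'}(V_v)\bar Q_i(V_*)=0 .
\]
Suppose that $\rho=o(1)$ is positive and that these four averages are within
$\rho/10$ of $p_v+\rho$, $p_*$, $p_v$ and $p_*$, respectively. Then the left
side is at least $(0.8p_*-0.2p_v)\rho-O(\rho^2)>0$, so $i$ and $i'$ belong to
different communities.

Apply this with $\rho=m^{-1/4}$. By \eqref{eq:g}, nodes with different values of
$g$ belong to different communities. Hence $S$ meets at most
$k_1-R=3\lambda N^th<N^{t+1}$ communities. The matrix in \eqref{eq:op} thus has
rank at most $N^{t+1}+1$, and squared Frobenius norm at most $N^{2t+5}m$. Both
hypotheses of Lemma \ref{lem:est} now hold.

On the event of that lemma, (T4) would imply \eqref{eq:mom}. Lemma
\ref{lem:sound} would then give $N^t\dom(G)>3\lambda N^th$ nodes of $S$ whose
vectors $\theta_i$ are within $1/10$ of distinct points of $\mathcal X$. All
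these points have $x_*=0$. By the observation above with $\rho=\gamma$, the
nodes belong to distinct communities, which is a contradiction. So the test
rejects with probability at most $e^{-N^3}+N^{O(1)}e^{-N^2}\le e^{-N^2/2}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower} and Theorem \ref{thm:dc}.}
Choose rational $E_1\ge E_0$ and $E_2\ge t+1$ with $E_2/(E_1+E_2)=\kappa$. Take
$m=\lceil N^{E_1}\rceil$ and $R=h\lceil N^{E_2-1}\rceil$. Then \eqref{eq:par}
holds, $n\asymp N^{E_1+E_2}$ and $k_0\asymp n^{\kappa}$. The pair $(n,k_0)$
depends only on $(N,h)$. Let $\mathcal T$ be the set of pairs obtained from all
large $N$ and all $h$ satisfying \eqref{eq:h}.

Let $\mathcal H(n,k_0)$ consist of the models built, with $\pi_0$, regular types
and any order of the nodes, from the no instances that give $(n,k_0)$. It is
nonempty, because the graph without edges is a no instance.

\emph{Part (a).} By Lemma \ref{lem:mu} and \eqref{eq:h},
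\[
k_0<k_1<R+N^{t+1}\le k\le n/m=O(k_0).
\]
Conditions (A1) and (A2) follow from the size bounds given before Lemma
\ref{lem:tv}. Suppose that $\delta(\sigma_0)<\gamma$. For nodes $i,i'$ in the
same class, averaging gives $|\bar P_i(V)-\bar P_{i'}(V)|<\gamma$ for every union
$V$ of classes. Taking $V=[n]$ and using \eqref{eq:deg}, we see that each $V_v$
is a union of classes. Taking $V=V_v$, we see that core or padding nodes in the
same class have the same type. Thus $\sigma_0$ has at least $k>k_0$ classes. It
follows that
\[
D\ge\gamma\sqrt s\ge\sqrt{C_1}\,a\ge\sqrt{C_1}\,n^{-1/(2t+3)}\ge n^{-\epsilon}.
\]

\emph{Part (b) and Theorem \ref{thm:dc}.} Reject if $\phi_{G,h}$ rejects for
some no instance that gives $(n,k_0)$. All such instances have
$N\asymp n^{1/(E_1+E_2)}$, and there are at most $N^{\Delta N+1}$ of them for each
$N$. By Lemma \ref{lem:test} and a union bound, both errors are at most
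$e^{-n^c}$. The bound on the type I error covers all degree-corrected models with
at most $k_1$ communities.

\emph{Part (c).} Suppose that a polynomial-time test violates
\eqref{eq:nopower}, with left side $\alpha'$ and right side $\alpha<\alpha'$.
Given $(G,h)$, sample $A$ from $\mathbb P_{\pi_0}$ and run the test on $(A,k_0)$.
Sampling to within total variation $o(1)$ takes time polynomial in $N$. For a no
instance, the test rejects with probability at least $\alpha'-o(1)$.

For a yes instance, there is a partition $\pi$ with $|\pi|\le h$. By Lemma
\ref{lem:tv}, we may replace $\mathbb P_{\pi_0}$ by $\mathbb P_\pi$ at a cost of
$o(1)$. With regular types, the number of communities is at least $R$ and at
most $R+N^th+O(N^t)\le k_0$. To make it exactly $k_0$, split off new communities
of size $m$ from the core community of type $0$. At most
$2N^th\le\frac23N^{t+1}$ are needed, and that community has at least
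$N^{t+1}m-m^{2/3}$ nodes, so more than $m$ nodes remain. Raise the diagonal entry
of $B$ for each new community by $n^{-3}$. This makes all rows distinct and
changes the law by at most $1/n$ in total variation. The resulting model lies
in $\mathcal N(n,k_0)$. So the test rejects with probability at most
$\alpha+o(1)$.

A constant number of independent repetitions now decides the problem of Lemma
\ref{lem:dom} with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, if $\kappa\le\kappa_0:=(t+1)/(E_0+t+1)$, we can take $E_2=t+1$. Then
$k_0=3N^th$ and $k_1=(1+3\lambda)N^th>\lambda k_0$, which proves the last
assertion.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:eth}.}
There is a polynomial reduction from 3-SAT to the problem of Lemma
\ref{lem:dom}. So, for some rational $c_0\in(0,1)$, the hypothesis excludes
bounded-error algorithms for that problem with running time $2^{O(N^{c_0})}$.
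Repeat the preceding proof with
\[
(m,R)=\bigl(N^{E_0},\,2^{\lceil N^{c_0}\rceil}\bigr)\qquad\text{or}\qquad
(m,R)=\bigl(2^{\lceil N^{c_0}\rceil},\,N^th\bigr).
\]
Both choices satisfy \eqref{eq:par} and give $\log n\asymp N^{c_0}$. The first
gives $n/k_0\le(\log n)^C$, and the second gives $k_0\le(\log n)^C$. The errors
in (b) are at most $\sum_{N\ge\log n}N^{\Delta N+1}e^{-N^2/2}\le1/n$. The
reduction in (c) runs in time $n^{O(1)}=2^{O(N^{c_0})}$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We return to the notation of Section \ref{sec:test}. We may assume
$s\ge e^{10\sqrt{\log n}}$, since otherwise (a) is immediate and (b) is vacuous.
The first lemma shows that the soft membership of each node moves little in
total, however many rounds there are.

\begin{lemma}\label{lem:soft}
Let $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ be any finite sequence of graphs
in which $\vol(j,1)\ge1$ for all $j$. Then the row sums of each $U_q$ lie in
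$[1,K]$, and for every node $j$,
\[
\sum_{q\ge1}\sum_c|(W_q)_{jc}-(W_{q-1})_{jc}|\le5K .
\]
\end{lemma}

\begin{proof}
Fix $j$ and one of the graphs. The $L+2$ numbers
$\lfloor\log_\Lambda\vol(j,7^l)\rfloor$, $0\le l\le L+1$, are nondecreasing and
lie in $\{0,\ldots,L\}$. So those at some $l$ and $l+1$ have a common value $b$.
For each center $v\in\mathcal B(j,7^l)$,
\[
\mathcal B(j,7^l)\subseteq\mathcal B(v,r_l-1),\qquad
\mathcal B(v,2r_l)\subseteq\mathcal B(j,7^{l+1}).
\]
Thus $(v,l,b)$ is active and contributes $\Lambda^{-b}$ to row $j$. There are at
least $\Lambda^b$ such centers, so the row sum is at least $1$.

Now fix $j,l,b$. Consider the first graph in which $U_{j,(v,l,b)}>0$ for some
$v$. In that graph, $\mathcal B(j,r_l)\subseteq\mathcal B(v,2r_l)$ contains fewer
than $\Lambda^{b+1}$ centers. Balls only shrink, so this ball contains every $v'$
for which $U_{j,(v',l,b)}$ is ever positive. Summing over $l$ and $b$, the
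weights of all cells that ever appear in row $j$ total at most $K$.

Each of the three conditions for $U_{jc}>0$ is monotone in $q$, so together they
hold on an interval of rounds. Row $j$ of $U_q$ therefore has total variation at
most $2K$ in the $\ell_1$ norm. Normalizing vectors of $\ell_1$ norm at least $1$
at most doubles their distance. The step from $W_0$ to $W_1$ adds $1$, for a
total of at most $4K+1$.
\end{proof}

The matrices $W_q$ depend on $A$. The added noise keeps this dependence weak.

\begin{lemma}\label{lem:acc}
For every $P$, with probability at least $1-n^{-2}$,
\[
|(Y_q-PW_q)_{ic}|\le\tau w_{qc}
\]
for all rounds $q$ that reach step (2), all nodes $i$ and all active cells $c$.
\end{lemma}

\begin{proof}
Condition on the centers. The transcript $(Y_1,Y_2,\ldots)$ determines all the
graphs, all the $W_q$ and the stopping time. Given $A$, its density is
proportional to
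\[
\exp\Bigl\{-s^{-1/2}\sum_{q,i,c}
\bigl|(Y_q-Y_{q^-}-A(W_q-W_{q^-}))_{ic}\bigr|\Bigr\},
\]
with a factor that does not depend on $A$. The intervals $(q^-,q]$, $q\le n^2$,
are distinct dyadic intervals. So each integer lies in at most
$J=\lceil2\log_2n\rceil+1$ of them. By Lemma \ref{lem:soft}, changing one entry
$A_{ij}=A_{ji}$ changes the log density by at most $\varepsilon=10JK/\sqrt s$.

By Bayes' formula, given the transcript and all other edges, the log odds of
$A_{ij}$ differ from their prior value by at most $\varepsilon$. Its conditional
mean is therefore within $\varepsilon$ of $P_{ij}$; this is trivial when
$P_{ij}\in\{0,1\}$. By averaging, the same holds given the transcript and any
subset of the other edges.

Condition on the transcript, which fixes $W_q$, and reveal row $i$ of $A$ one
entry at a time. Since $\sum_j(W_q)_{jc}^2\le w_{qc}$, the Azuma--Hoeffding
inequality gives
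\[
|((A-P)W_q)_{ic}|\le1+\varepsilon w_{qc}+\sqrt{w_{qc}}\log n,
\]
except with probability $2e^{-2\log^2n}$. The term $1$ accounts for the
diagonal.

Also, $Y_q-AW_q$ is a sum of at most $J$ noise matrices. Each noise entry
exceeds $\sqrt s\log^2n$ in absolute value with probability $e^{-\log^2n}$. Take a
union bound over the polynomially many events, and use $w_{qc}\ge w_0$. The error
divided by $w_{qc}$ is then at most
\[
\varepsilon+\frac{\log n}{\sqrt{w_0}}+\frac{1+J\sqrt s\log^2n}{w_0}
=O\Bigl(\frac{\Lambda\log^6n}{\sqrt s}\Bigr),
\]
which is below $\tau$ for large $n$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
\emph{Part (a).} By the Chernoff bound, with probability at least $1-n^{-2}$,
each community $V$ contains between $1$ and $2|V|(\log^2n)/s$ centers. Work on
this event and on that of Lemma \ref{lem:acc}. We show by induction that every
community is a clique of $\Gamma_q$. This is true for $q=1$.

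If it is true in round $q$, then $\vol(j,1)\ge1$ for all $j$. For an active cell
$c=(v,l,b)$, the ball $\mathcal B(v,r_l)$ contains every community that meets
$\mathcal B(v,r_l-1)$. These communities contain at least $\Lambda^b$ centers,
and hence at least $\Lambda^bs/(2\log^2n)$ nodes. Each such node has
$(W_q)_{jc}\ge\Lambda^{-b}/K$. So $w_{qc}\ge w_0$, and step (1) does not reject.
Nodes of one community have equal rows in $PW_q$, so step (3) deletes no edge
between them. This completes the induction.

In step (4), the nodes of $Z$ belong to distinct communities, and each
$\mathcal B(z,1)$ contains a whole community. The test accepts.

\emph{Part (b).} Suppose that the event of Lemma \ref{lem:acc} holds and that the
test accepts. We show that $D<e^{5\sqrt{\log n}}$. Drop the index of the last
round. No edge was deleted in that round, so adjacent nodes satisfy
\begin{equation}\label{eq:adj}
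|(PW)_{ic}-(PW)_{i'c}|\le4\tau w_c\qquad\text{for all cells }c .
\end{equation}
Assign each cell $c=(v,l,b)$ to a node $z(c)\in Z$ nearest to $v$. By maximality
of $Z$, the distance is at most $2r_L+2$. Let each node $j$ independently draw a
cell $c$ with probability $W_{jc}$ and join the class $V_{z(c)}$. Every node of
$V_z$ is within distance $3r_L+2$ of $z$.

If $j\in\mathcal B(z,1)$, the center of any cell that $j$ can draw is within
$r_L+1$ of $z$. It is at least $r_L+2$ from every other node of $Z$. Thus
$\mathcal B(z,1)\subseteq V_z$, and the random membership vector always lies in
$\Sigma(k_0,s)$.

Put $n_z=\E|V_z|=\sum_{c:z(c)=z}w_c\ge s$. By Bernstein's inequality, some outcome
satisfies, for all $i$ and $z$,
\[
|V_z|\ge n_z/2,\qquad
\Bigl|\sum_{j\in V_z}P_{ij}-\sum_{c:z(c)=z}(PW)_{ic}\Bigr|\le\sqrt{n_z}\log n .
\]
Two nodes $i,i'$ in the same class are joined by a path of length at most
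$6r_L+4$. Summing \eqref{eq:adj} along this path gives, for every $z$,
\[
|\bar P_i(V_z)-\bar P_{i'}(V_z)|\le8\tau(6r_L+4)+\frac{4\log n}{\sqrt s}.
\]
Hence $D=O(7^L\Lambda^2)=O(e^{(2+\log7)\sqrt{\log n}})$, which is less than
$e^{5\sqrt{\log n}}$ for large $n$. Under the hypothesis of (b), the test can
therefore accept only when the event of Lemma \ref{lem:acc} fails.\qed

\end{document}
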